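\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{Multiple Planted Structures Beyond $\sqrt{n}$:\\
The Exact Power of Efficient Tests and a Tight SQ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

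\begin{document}
\maketitle

\begin{abstract}
We determine how well an efficient algorithm can tell apart two collections of small structures planted in a random graph. The structures are vertex-disjoint, have at most $n^{1/2-\varepsilon}$ vertices each, and may together cover all but $n^{1-o(1)}$ of the $n$ vertices. They can be cliques, bicliques, or samples from arbitrary graphons, in any mixture of sizes.

Our main result assumes only the planted clique conjecture for one clique in $G(n,1/2)$. It states that for \emph{any two} such collections, the optimal power of a polynomial-size test of level $a$ is $\Phi(\Phi^{-1}(a)+\lambda)+o(1)$. Here $\lambda$ is an explicit Euclidean distance between the expected signed counts of connected subgraphs on at most $1+1/(2\varepsilon)$ vertices, and a linear combination of these counts attains the bound. For $t$ cliques of size $k\to\infty$ against $G(n,1/2)$ we obtain $\lambda\sim tk^2/(\sqrt2\,n)$. This gives the threshold $tk^2\approx n$ conjectured by Mosievskiy and Reyzin, along with the exact error inside the critical window. For general collections it is the first of an infinite sequence of thresholds. We complement this with an unconditional statistical query (SQ) bound for $t$ planted bicliques that is tight, up to $n^{o(1)}$ factors, for all $kt\le n$.
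\end{abstract}

\section{Introduction}
Planted problems ask an algorithm to notice a structure that has been hidden in random data. Their reference point is \emph{planted clique}~\cite{Jerrum,Kucera}. Exhaustive search detects a clique of size $3\log_2 n$ added to $G(n,1/2)$, whereas the known polynomial-time methods need size $\Omega(\sqrt n)$~\cite{AKS}. The planted clique conjecture says that the exponent $1/2$ cannot be improved.

Mosievskiy and Reyzin~\cite{MR} asked what changes when there are $t$ disjoint plants of size $k$. They gave sum-of-squares and SQ lower bounds for $kt\le n^{1/2-\varepsilon}$. For $k\ll\sqrt n\ll kt$ they conjectured that detection becomes possible at $tk^2\approx n$, where counting edges starts to work. Behind their conjecture lies a wider question: when no single plant can be found, what can an efficient algorithm still learn about the collection? We give two answers.
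\begin{itemize}[leftmargin=2em,nosep]
\item \textbf{All efficient tests.} Under the planted clique conjecture, a bounded number of subgraph counts is asymptotically optimal for testing any collection of small plants against any other, provided that $n^{1-o(1)}$ vertices stay uncovered.
\item \textbf{Statistical queries.} Without any assumption, we find the SQ threshold of the biclique model of~\cite{MR} for every number of plants.
\end{itemize}

\subsection{Main result: the optimal efficient test between two multi-plant models}

Write $G_e=+1$ for an edge and $G_e=-1$ for a non-edge. For a graph $F$ without isolated vertices, let $N_F$ be the number of copies of $F$ in $K_n$. The \emph{signed count} $S_F(G)$ is the sum of $\prod_{e\in T}G_e$ over these copies $T$. Let $\cC$ be the set of connected graphs, up to isomorphism, with between $2$ and $1+1/(2\varepsilon)$ vertices. For two lists $\bX,\bX'$ of plants of size at most $n^{1/2-\varepsilon}$, put
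\begin{equation}\label{eq:lambda}
\delta_F:=\E_{\bX'}S_F-\E_{\bX}S_F,\qquad
\lambda_n^2:=\sum_{F\in\cC}\frac{\delta_F^2}{N_F},\qquad
Z:=\sum_{F\in\cC}\frac{\delta_F}{N_F}\,S_F .
\end{equation}
Theorem~\ref{thm:main} says that efficient tests between $\bX$ and $\bX'$ have exactly the error trade-off of tests between $N(0,1)$ and $N(\lambda_n,1)$, and that thresholding $Z$ is optimal. The theorem contains the planted clique conjecture as a special case, so the two statements are equivalent.

If the plants are cliques, of sizes $(k_i)$ and $(k'_i)$, then
\begin{equation}\label{eq:cliques}
\lambda_n^2=\sum_{2\le j\le 1+1/(2\varepsilon)}\ \frac{\gamma_j}{\binom nj}\left(\sum_i\binom{k_i}{j}-\sum_i\binom{k_i'}{j}\right)^{2},
\end{equation}
where $\gamma_j=1,4,38,\dots$ is the number of connected labelled graphs on $j=2,3,4,\dots$ vertices. An efficient test therefore sees the $j$th moment of the clique sizes to precision $n^{j/2}$, for each $j\ge2$, and sees nothing more. The total planted size, which would be the term $j=1$, does not appear. The term $j=2$ is the threshold conjectured in~\cite{MR}. For suitable pairs of lists covering $\Theta(n)$ vertices, the later terms give thresholds at clique sizes $n^{1/4},n^{1/3},n^{3/8},\dots$ (Corollary~\ref{cor:cliques}).

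The closest earlier work concerns a single clique. Hirahara and Shimizu~\cite{HS} showed that the conjecture bounds every efficient advantage by $n^{o(1)}k^2/n$. Nagda and Raghavendra~\cite{NR} found the optimal constant for a clique of binomial size. They did so by showing that only the low-degree part of an efficient test contributes to its advantage, and our Lemma~\ref{lem:one} is a variant of their argument. For several cliques, Kothari, Vempala, Wein and Xu~\cite{KVWX} reduced planted clique to \emph{recovery}. They also recorded a hybrid argument, due to Bresler, for detecting a constant number of cliques. Combining that hybrid with~\cite{HS} already gives hardness of detection for $tk^2\le n^{1-\Omega(1)}$.

Such arguments add up the advantages of the individual plants. They do not give the exact error when $tk^2=\Theta(n)$, and they give nothing when $tk^2\gg n$. In Theorem~\ref{thm:main}, both models may have as many as $n^{3/2-\varepsilon}$ planted pairs up to a constant factor, so the individual advantages must be made to cancel. We achieve this with a hybrid argument whose steps are ordered by the Steinitz lemma and corrected by signed measures. A second ingredient identifies the remaining drift with the covariance between the test and $Z$.

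Other evidence for multi-plant thresholds comes from low-degree polynomials. It covers detection up to polynomial order~\cite{CPR}, and tests between two planted models~\cite{KVWX,RSWY,SGSW}. Moitra and Wein~\cite{MW} derived an exact error trade-off for the spiked Wigner model from a strengthened low-degree conjecture. Low-degree bounds do not imply hardness in general~\cite{Mao}, and we use no conjecture of that kind.

\subsection{Complementary result (SQ): any number of planted bicliques}

For the row-mixture model of~\cite{MR} with $k\le n^{1/2-\varepsilon}$, we show that the oracle precision needed by a polynomial number of queries corresponds to
$\min\{n^2/k^2,\ n^3/(t^2k^4)\}$
samples, up to $n^{o(1)}$ factors (Theorem~\ref{thm:sq}). A bipartite graph supplies $n$ samples, so the boundary is again $tk^2\approx n$. The proof is short. It uses the framework of~\cite{FGRVX} and the correlation formula of~\cite{MR}, with the largest overlap of two blocks in the exponent in place of the total overlap.

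\section{The Exact Power of Efficient Tests for Multiple Planted Structures}\label{sec:main}

\subsection{Plants and Fourier preliminaries}

\subsubsection{Model}

\begin{definition}[plant]
A \emph{plant} $X$ of size $k$ is a random graph on $k$ vertices of the following form. The vertices draw independent labels $x_u$. Given the labels, the signs $G_{uv}$ are independent with means $W(x_u,x_v)$, where $W$ is symmetric and measurable with values in $[-1,1]$. Two vertices of the plant have the same \emph{type} if their labels have the same law.
\end{definition}

A clique has $W\equiv1$ and an independent set has $W\equiv-1$. A sample from a graphon has one type, and a biclique with prescribed side lengths has two.

\begin{definition}[multi-plant model]
For a list $\bX$ of plants, $\cG(n,\bX)$ is sampled as follows. Sample the plants independently on disjoint subsets of $[n]$, give every other pair an independent fair sign, and relabel the vertices uniformly at random. A vertex that lies in no plant is \emph{free}.
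\end{definition}

\begin{conjecture}[planted clique]\label{conj:pc}
For every $\alpha>0$, every sequence $K\le m^{1/2-\alpha}$ and every polynomial-size family of randomized circuits, the acceptance probabilities on $G(m,1/2)$ and on $G(m,1/2)$ with a uniformly planted $K$-clique differ by $o(1)$.
\end{conjecture}

See~\cite{HS} for equivalences among versions of this conjecture.

\subsubsection{Parameters and conventions}

Fix $\varepsilon\in(0,1/2)$ and put
\[
\kappa:=n^{1/2-\varepsilon},\qquad \rho:=\kappa/\sqrt n=n^{-\varepsilon},\qquad d:=\lfloor 1/(2\varepsilon)\rfloor+1 .
\]
A list (formally, a sequence of lists indexed by $n$) is \emph{admissible} if every plant has size at most $\kappa$ and $O(1)$ types, and at least $n^{1-o(1)}$ vertices are free. Implied constants may depend on all fixed parameters, and $\tO$ hides a factor $n^{o(1)}$. Our estimates hold for every admissible sequence. They are therefore uniform over any family of lists that obey common bounds.

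A \emph{test} is a polynomial-size family of randomized circuits. Fix a test, and let $f(G)$ be the probability that it accepts a uniformly random relabelling of $G$. Then $f$ is an average of polynomial-size Boolean circuits. Both $f$ and the counts $S_F$ are invariant under relabelling. We may therefore keep the plants at \emph{fixed} positions, and $\E_\bX$ refers to this version of the model.

\subsubsection{Fourier basis}

For a set $T$ of pairs, let $V(T)$ be its set of endpoints, $v(T)=|V(T)|$, and $\chi_T(G)=\prod_{e\in T}G_e$. We identify a function $g=\sum_T\hat g(T)\chi_T$ with its multilinear extension. Thus $g(\xi)$ is the mean of $g$ when the signs are independent with means $\xi_e$. We truncate by the number of vertices:
\[
g^{\le D}:=\sum_{v(T)\le D}\hat g(T)\chi_T,\qquad g^{>D}:=g-g^{\le D}.
\]
In a multi-plant model, write $\mu(T)=\E\chi_T$. This vanishes unless every pair of $T$ lies inside a plant, and it is multiplicative over vertex-disjoint unions.

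\subsection{Key lemmas: efficient tests are locally of low degree}

For a vertex set $C$, let $\one_C$ be the vector that equals $1$ on the pairs inside $C$ and $0$ elsewhere.

\begin{lemma}[proof in~\ref{app:trunc}]\label{lem:one}
Assume Conjecture~\ref{conj:pc}. Fix $\alpha,c,s>0$ and an integer $D\ge(4c+5)/\alpha$. The following holds for all large $m$. If $g$ is a $\{-1,0,1\}$-valued circuit of size $m^s$ on $m$-vertex graphs, $k\le m^{1/2-\alpha}$, and $C$ is a uniform $k$-subset of $[m]$, then
$\E_C\,|g^{>D}(\one_C)|\le m^{-c}$.
\end{lemma}

The absolute value is inside the expectation. This lets us condition on any event of inverse-polynomial probability, which we use first to prescribe sizes and then to pin vertices.

\begin{lemma}[proof in~\ref{app:trunc}]\label{lem:few}
Assume Conjecture~\ref{conj:pc}. Fix $\alpha,c,s,r>0$ and a sufficiently large constant $D$. The following holds for all large $m$. Let $g$ be an average of circuits as in Lemma~\ref{lem:one}. Let $\bY$ be a list of plants in $[m]$ with total size at most $m^{1/2-\alpha}$ and at most $r$ types in all. Let $\xi$ be the vector of conditional means of the signs given the labels, and let $\pi$ be a uniform permutation of $[m]$. Then $\E\,|g^{>D}(\pi\xi)|\le m^{-c}$.
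\end{lemma}

\subsection{Expansion in a ring of graphs}

Let $\cR$ be the real vector space with a basis element $[F]$ for each isomorphism class of graphs without isolated vertices. It is a commutative ring under $[F][F']=[F\sqcup F']$, with unit $[\emptyset]$. We give $[F]$ the degree $v(F)$. For $z=\sum_F z_F[F]$ and $s>0$, define the submultiplicative norm
\[
\|z\|_s:=\sum_F|z_F|\,s^{-v(F)} .
\]

\begin{definition}[response of the test]
For an admissible list $\bB$, let $\Lambda_\bB([F]):=\E_\bB[f\chi_T]$, where $T$ is any copy of $F$ on the free vertices. Extend $\Lambda_\bB$ linearly to elements of bounded degree.
\end{definition}

In particular $\Lambda_\bB(1)=\E_\bB f$. The characters of the free copies of $F$ are orthonormal, there are $n^{v(F)-o(1)}$ of them, and $|f|\le1$. Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
|\Lambda_\bB(z)|=\tO\bigl(\|z\|_{\sqrt n}\bigr)\qquad\text{for $z$ of bounded degree.}
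\end{equation}

\begin{lemma}[local expansion]\label{lem:local}
Assume Conjecture~\ref{conj:pc}. Fix $c,r$ and a sufficiently large constant $D$. Let $\bA\cup\bY$ be admissible, where $\bY$ has at most $r$ plants. Let $T$ be a set of pairs with $v(T)\le r$ whose endpoints avoid the plants of $\bA$. Then
\[
\E_{\bA\cup\bY}[f\chi_T]=\Lambda_\bA(z_T)+O(n^{-c}),\qquad
z_T:=\sum_{v(T')\le D}\mu(T')\,[T\triangle T'],
\]
where $T'$ ranges over sets of pairs each of which lies inside a plant of $\bY$.
\end{lemma}

\begin{proof}
Let $U$ be the set of free vertices of $\bA$, and let $m=|U|\ge n^{1-o(1)}$. Average $f$ over all pairs that are not inside $U$, and call the result $g$. These pairs are independent of the graph on $U$, and their law does not depend on $\bY$. So $g$ is an average of polynomial-size circuits, it is invariant under permutations of $U$, and $\hat g(R)=\Lambda_\bA([R])$ for sets $R$ of pairs in $U$.

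With $\xi$ as in Lemma~\ref{lem:few}, the left side equals $\E\,(g\chi_T)(\xi)$. The Fourier coefficient of $g\chi_T$ at $T'$ is $\hat g(T\triangle T')$, so $\E\,(g\chi_T)^{\le D}(\xi)=\Lambda_\bA(z_T)$.

It remains to bound $h=(g\chi_T)^{>D}$. The total size of $\bY$ is at most $r\kappa\le m^{1/2-\varepsilon/2}$, so Lemma~\ref{lem:few} gives $\E|h(\pi\xi)|\le m^{-r-2c}$. With probability at least $m^{-r}$ the permutation $\pi$ fixes $V(T)$ pointwise, and then $h(\pi\xi)=h(\xi)$. Hence $\E|h(\xi)|\le m^{-2c}\le n^{-c}$.
\end{proof}

For a constant $D$, let $\cR_D$ be the quotient of $\cR$ in which all terms of degree above $D$ are zero. We represent its elements by their terms of degree at most $D$. In $\cR_D$, the maps $\exp$ and $\log$ are mutually inverse polynomials between the elements with constant term $0$ and those with constant term $1$. For a plant $X$, define
\[
\langle X\rangle:=\sum_{T}\mu(T)[T]\in\cR_D,\qquad
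y(X):=\sum_{T\ne\emptyset\ \text{connected}}\mu(T)[T]\in\cR_D ,
\]
where $T$ ranges over the sets of pairs inside $X$. Both elements have $\|\cdot\|_\kappa=O(1)$. The next lemma says that adding a plant acts on the test as multiplication by $\langle X\rangle$.

\begin{lemma}[transfer]\label{lem:transfer}
Assume Conjecture~\ref{conj:pc} and fix $D$. If $\bA\cup\{X\}$ is admissible and $z\in\cR_D$, then
\[
\Lambda_{\bA\cup\{X\}}(z)=\Lambda_\bA\bigl(\langle X\rangle z\bigr)+\tO\bigl(\rho^{D+1}\|z\|_\kappa\bigr).
\]
\end{lemma}

\begin{proof}
By linearity, take $z=[F]$ with $v=v(F)\le D$. The permitted error is then $\tO(n^{-v/2}\rho^{D+1-v})$. Apply Lemma~\ref{lem:local} to a free copy of $F$, with $c=D+1$ and a large truncation level $D'\ge D$. Its error is within the permitted one. The terms with $v(T')\le D-v$ sum to $\Lambda_\bA(\langle X\rangle z)$. For each $w$ with $D-v<w\le D'$ there are $O(\kappa^w)$ terms with $v(T')=w$. By~\eqref{eq:bessel} they contribute $\tO(n^{-v/2}\rho^w)$.
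\end{proof}

\begin{lemma}[proof in~\ref{app:counts}]\label{lem:log}
If $X$ has size $k\le\kappa$, then $\|\log\langle X\rangle-y(X)\|_{\sqrt n}=O(k^3/n^2)$.
\end{lemma}

\subsection{Signed subgraph counts}

A \emph{cell} is either the vertex set of a plant or a single free vertex. For a fixed graph $F$ on $v$ vertices, the number of copies that meet exactly $q$ cells is $O(n^q\kappa^{v-q})$.

\begin{lemma}[proof in~\ref{app:counts}]\label{lem:clt}
Suppose that all plants of $\bB$ have size at most $\kappa$. Under $\bB$, the vector $\bigl((S_F-\E_\bB S_F)/\sqrt{N_F}\bigr)_{F\in\cC}$ has bounded second moments and converges in law to a standard Gaussian vector.
\end{lemma}

The functional $\Lambda_\bB$ is defined through the free vertices, which may be a vanishing fraction of the graph. An efficient test cannot tell which vertices are free, and so $\Lambda_\bB$ can be expressed through counts over the whole graph.

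\begin{lemma}[response equals covariance]\label{lem:score}
Assume Conjecture~\ref{conj:pc}. Let $\bB$ be admissible, $F\in\cC$ and $v=v(F)$. Then
\[
\Cov_\bB(f,S_F)=N_F\,\Lambda_\bB([F])+\tO(\rho\,n^{v/2}).
\]
\end{lemma}

\begin{proof}
Fix a copy $T$ of $F$ that meets $q$ cells. Let $\bY$ consist of the plants that meet $V(T)$, and let $\bA=\bB\setminus\bY$. We use Lemma~\ref{lem:local} with $c=v$, taking $D$ large enough that also $\rho^{D-v}\le 1/n$. There are $O(\kappa^w)$ sets $T'$ in the expansion with exactly $w$ endpoints outside $V(T)$. All $w$ of these remain endpoints of $T\triangle T'$.

\emph{Case $q=v$.} Let $T_0$ be a copy of $F$ on the free vertices of $\bB$, and expand it with the same $\bA$ and $\bY$. Then
\[
z_T-z_{T_0}=\sum_{T'}\mu(T')\bigl([T\cup T']-[F][T']\bigr).
\]
The terms with $V(T')\cap V(T)=\emptyset$ vanish. Every other term has $w\ge1$, because no plant contains two vertices of $T$. Both graphs in such a term have at least $v+w$ vertices. Hence $\|z_T-z_{T_0}\|_{\sqrt n}=O(\rho n^{-v/2})$. Since $\mu(T)=0$, the bound~\eqref{eq:bessel} gives
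$\Cov_\bB(f,\chi_T)=\Lambda_\bB([F])+\tO(\rho n^{-v/2})$.

\emph{Case $1<q<v$.} The set $T\triangle T'$ keeps every pair of $T$ that joins two cells. As $F$ is connected, these pairs have an endpoint in each of the $q$ cells. So $v(T\triangle T')\ge q+w$ and $\|z_T\|_{\sqrt n}=O(n^{-q/2})$. Again $\mu(T)=0$, and so $\Cov_\bB(f,\chi_T)=\tO(n^{-q/2})$.

\emph{Case $q=1$.} Here $\Cov_\bB(f,\chi_T)=\Lambda_\bA(z_T-\mu(T)z_\emptyset)+O(n^{-v})$. If $T''=T\triangle T'$ has no endpoint in $V(T)$, then $T'=T\cup T''$ and $\mu(T')=\mu(T)\mu(T'')$. This term of $z_T$ cancels the term $T''$ of $\mu(T)z_\emptyset$. Two kinds of terms survive. Those whose graph has an endpoint in $V(T)$ have total $\|\cdot\|_{\sqrt n}$-norm $O(n^{-1/2})$. The others are terms of $z_\emptyset$ of degree above $D-v$, with total norm $O(\rho^{D-v})$. So $\Cov_\bB(f,\chi_T)=\tO(n^{-q/2})$ in this case too.

Now sum over $T$. The copies with $q<v$ contribute $\sum_{q<v}\tO(n^{q/2}\kappa^{v-q})=\tO(\rho n^{v/2})$. The number of copies with $q=v$ is $N_F(1-O(\kappa/n))$, and $\Lambda_\bB([F])=\tO(n^{-v/2})$. The lemma follows.
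\end{proof}

\subsection{A balanced hybrid argument}

We use the Steinitz lemma in the form proved in~\cite{GS}: vectors of norm at most $1$ in an $r$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $r$.

\begin{lemma}\label{lem:hybrid}
Assume Conjecture~\ref{conj:pc}. Let $\bX,\bX'$ be admissible with $\lambda_n=O(1)$, and let $L=2n$. There are admissible lists $\bB_0,\dots,\bB_L$ and reals $\beta_0=\E_\bX f,\ \beta_1,\dots,\ \beta_L=\E_{\bX'}f$ such that, uniformly in $j$,
\[
\beta_j=\E_{\bB_j}f+o(1),\qquad
\beta_{j+1}-\beta_j=\frac{\Cov_{\bB_j}(f,Z)+o(1)}{L}.
\]
\end{lemma}

\begin{proof}
Work in $\cR_D$ with $D=\lceil2/\varepsilon\rceil$, so that $D\ge d$ and $\rho^{D+1}\le n^{-2}$.

\emph{Ordering the moves.} We turn $\bX$ into $\bX'$ by removing each plant of $\bX$ and adding each plant of $\bX'$. Pad with idle moves so that there are $L$ moves. Adding a plant $X$ of size $k$ is assigned the vector $(\log\langle X\rangle,\,k/\kappa)\in\cR_D\times\mathbb R$. Removing it is assigned the opposite vector, and an idle move is assigned $0$. These vectors have norm $O(1)$ when $\cR_D$ carries $\|\cdot\|_\kappa$, and the dimension is constant. Subtract their average and order them by the Steinitz lemma.

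Let $\bB_j$ be the list after $j$ moves, and let $\sigma_j\in\cR_D$ be the sum of the first components of the vectors assigned to those moves. Put $\Delta=\sigma_L$. Then
\begin{equation}\label{eq:steinitz}
\|\sigma_j-\tfrac jL\Delta\|_\kappa=O(1),\qquad \|\Delta/L\|_\kappa=O(1).
\end{equation}
By the last coordinate, the total size of $\bB_j$ is within $O(\kappa)$ of a convex combination of the total sizes of $\bX$ and $\bX'$. So the lists $\bB_j$ are admissible, with common bounds.

\emph{The drift.} The sizes in either list satisfy $\sum_i k_i^3/n^2\le\rho^2$. By Lemma~\ref{lem:log}, $\Delta$ is therefore within $O(\rho^2)$ of $\sum_{X\in\bX'}y(X)-\sum_{X\in\bX}y(X)$ in the norm $\|\cdot\|_{\sqrt n}$. In the latter element, a connected graph $F$ has coefficient $\E_{\bX'}S_F-\E_\bX S_F$. If $v=v(F)>d$, this is $O(n\kappa^{v-1})=O(n^{v/2}\,n^{1/2-d\varepsilon})$, and $d\varepsilon>1/2$. Hence
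\[
\Bigl\|\Delta-\sum_{F\in\cC}\delta_F[F]\Bigr\|_{\sqrt n}\le n^{-\Omega(1)}.
\]
Also $|\delta_F|\le\lambda_n\sqrt{N_F}$. Together with~\eqref{eq:bessel} and Lemma~\ref{lem:score}, this gives
\begin{equation}\label{eq:drift}
\|\Delta\|_{\sqrt n}=O(1),\qquad \Lambda_{\bB_j}(\Delta)=\Cov_{\bB_j}(f,Z)+o(1).
\end{equation}

\emph{Correcting the hybrids.} Define
\[
u_j:=\exp\bigl(\tfrac jL\Delta-\sigma_j\bigr),\qquad \beta_j:=\Lambda_{\bB_j}(u_j).
\]
We have $u_0=u_L=1$, which gives the stated values of $\beta_0$ and $\beta_L$. By~\eqref{eq:steinitz}, both $u_j$ and $u_je^{\Delta/L}$ have $\|\cdot\|_\kappa=O(1)$. Every term of $u_j-1$ has degree at least $2$, so $\|u_j-1\|_{\sqrt n}=O(\rho^2)$. Thus $\beta_j=\E_{\bB_j}f+o(1)$.

If move $j+1$ adds $X$, then $\langle X\rangle u_{j+1}=u_je^{\Delta/L}$. If it removes $X$, then $u_{j+1}=\langle X\rangle u_je^{\Delta/L}$. If it is idle, then $u_{j+1}=u_je^{\Delta/L}$. Using Lemma~\ref{lem:transfer} in the first two cases, we always obtain
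\[
\beta_{j+1}=\Lambda_{\bB_j}\bigl(u_je^{\Delta/L}\bigr)+\tO(n^{-2}).
\]
Finally, $\|u_j(e^{\Delta/L}-1)-\Delta/L\|_{\sqrt n}=O(\rho^2/L+1/L^2)$. So $\beta_{j+1}-\beta_j=(\Lambda_{\bB_j}(\Delta)+o(1))/L$, and~\eqref{eq:drift} completes the proof.
\end{proof}

\subsection{The optimal power}

The \emph{level} of a test is its acceptance probability under $\cG(n,\bX)$, and its \emph{power} is its acceptance probability under $\cG(n,\bX')$. Its \emph{advantage} is power minus level. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\begin{theorem}[exact power of efficient tests]\label{thm:main}
Let $\bX,\bX'$ be admissible, let $\lambda_n\to\lambda\in[0,\infty]$ as defined in~\eqref{eq:lambda}, and let $a\in(0,1)$.
\begin{enumerate}[leftmargin=2em,nosep]
\item If $\lambda>0$, thresholding $Z$ attains level $a+o(1)$ and power $\Phi(\Phi^{-1}(a)+\lambda)+o(1)$. This part does not need any free vertices.
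\item Under Conjecture~\ref{conj:pc}, every polynomial-size test of level at most $a+o(1)$ has power at most $\Phi(\Phi^{-1}(a)+\lambda)+o(1)$.
\end{enumerate}
In particular, under Conjecture~\ref{conj:pc} the best limiting advantage of an efficient test is $2\Phi(\lambda/2)-1$.
\end{theorem}

\begin{proof}
(1) We have $\E_{\bX'}Z-\E_\bX Z=\lambda_n^2$. By Lemma~\ref{lem:clt}, $(Z-\E Z)/\lambda_n$ is asymptotically standard normal under both models. Accept when $Z\ge\E_\bX Z-\lambda_n\Phi^{-1}(a)$.

(2) We may assume $\lambda<\infty$. Let $I(p)=\varphi(\Phi^{-1}(p))$ on $(0,1)$ and $I(p)=0$ elsewhere. This function is uniformly continuous. We claim that for every admissible $\bB$,
\begin{equation}\label{eq:np}
\Cov_\bB(f,Z)\le\lambda\, I(\E_\bB f)+o(1).
\end{equation}
It suffices to check this along subsequences on which $\E_\bB f$ converges to some $p$. Put $\bar Z=Z-\E_\bB Z$. Since $0\le f\le1$, for every real $x$ we have
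\[
\Cov_\bB(f,Z)\le\E_\bB(\bar Z-\lambda x)_++\lambda x\,\E_\bB f
\ \longrightarrow\ \lambda\bigl(\varphi(x)-x(1-\Phi(x))+xp\bigr).
\]
The limit follows from Lemma~\ref{lem:clt}, whose moment bound gives uniform integrability. Choose $x$ with $1-\Phi(x)=p$, or let $x\to\pm\infty$ if $p\in\{0,1\}$. This proves~\eqref{eq:np}.

Lemma~\ref{lem:hybrid} now yields $\beta_{j+1}-\beta_j\le(\lambda I(\beta_j)+o(1))/L$. It also yields $|\beta_{j+1}-\beta_j|=O(1/L)$, since $Z$ has bounded variance. For fixed $\eta>0$, the function $1/(I+\eta)$ is bounded and uniformly continuous. Therefore
\[
\int_{\beta_0}^{\beta_L}\frac{dp}{I(p)+\eta}
=\sum_{j<L}\frac{\beta_{j+1}-\beta_j}{I(\beta_j)+\eta}+o(1)\le\lambda+o(1).
\]
Suppose $b>a$ is a limit point of the power $\beta_L$. As $\beta_0\le a+o(1)$, we get $\int_a^b dp/(I(p)+\eta)\le\lambda$. Letting $\eta\to0$ gives $\Phi^{-1}(b)-\Phi^{-1}(a)\le\lambda$.

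The last statement follows by maximizing $\Phi(\Phi^{-1}(a)+\lambda)-a$ over $a$.
\end{proof}

\begin{corollary}[disjoint cliques]\label{cor:cliques}
Assume Conjecture~\ref{conj:pc}. For admissible lists of cliques, the best efficient advantage is $2\Phi(\lambda/2)-1$, where $\lambda$ is the limit of the following quantity whenever that limit exists.
\begin{enumerate}[leftmargin=2em,nosep]
\item For $t$ cliques of size $k$ against $G(n,1/2)$, it is $tk(k-1)/(\sqrt2\,n)$.
\item For $t$ cliques of size $k$ against $t'$ cliques of size $k'$ with $tk=t'k'=K$, it is $K|k-k'|/(\sqrt2\,n)$.
\item Fix $2\le j\le d$. For $1\le i\le j$, take $t\binom ji$ cliques of size $ik$, and put them in $\bX$ if $i$ is even and in $\bX'$ if $i$ is odd. The quantity is then $tk^j\sqrt{\gamma_j/\binom nj}$. When $tk=\Theta(n)$, the transition occurs at $k=\Theta(n^{(j-2)/(2j-2)})$.
\end{enumerate}
\end{corollary}

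\begin{proof}
Suppose that a connected graph $F$ on $l$ vertices has $e_F$ copies in $K_l$. Then $N_F=e_F\binom nl$ and $\E S_F=e_F\sum_i\binom{k_i}l$. The numbers $e_F$ sum to $\gamma_l$, which proves~\eqref{eq:cliques}.

In (1) and (2), the $l$th difference of moments in~\eqref{eq:cliques} is $O(\kappa^{l-2})$ times the second one, so the term $l=2$ dominates. In (3), the $l$th difference is $\pm t$ times the $j$th finite difference at $0$ of the polynomial $x\mapsto\binom{xk}l$. It vanishes for $l<j$, equals $\pm tk^j$ for $l=j$, and is $O(tk^l)$ for $l>j$. So the term $l=j$ dominates.
\end{proof}

If $k\to\infty$ and $tk^2=O(n)$, then $kt=o(n)$ and the condition on free vertices holds automatically. Part (1) therefore establishes the threshold conjectured in~\cite{MR}, under Conjecture~\ref{conj:pc}, for all growing $k\le n^{1/2-\varepsilon}$.

\begin{remark}
The lower bound needs free vertices, because that is where the reduction places its planted clique instance. It does not cover plants that partition all of $[n]$, so the question in~\cite{KVWX} of a reduction to full planted coloring is not settled here. The reduction is non-uniform, which is why Conjecture~\ref{conj:pc} is stated for circuits.
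\end{remark}

\section{A Tight Statistical Query Bound for Multiple Planted Bicliques}\label{sec:sq}

\subsection{Row mixtures and SQ preliminaries}

Let $A=(A_1,\dots,A_t)$ be a tuple of disjoint $k$-subsets of $[n]$, and let $\mathcal D_0$ be uniform on $\{0,1\}^n$. The distribution $\mathsf D_A$ of~\cite{MR} starts from $x\sim\mathcal D_0$. With probability $kt/n$, it then picks a uniform $i\in[t]$ and sets the coordinates in $A_i$ to $1$. Thus
\[
\widehat D_A:=\frac{\mathsf D_A}{\mathcal D_0}-1=\frac kn\sum_i\bigl(2^k\one\{x|_{A_i}\equiv1\}-1\bigr).
\]
Expanding the product recovers the correlation formula of~\cite{MR}:
\[
\E_{\mathcal D_0}\bigl[\widehat D_A\widehat D_B\bigr]=\frac{k^2}{n^2}\,H(A,B),\qquad
H(A,B):=\sum_{i,j}\bigl(2^{|A_i\cap B_j|}-1\bigr).
\]

The oracle $\mathrm{VSTAT}(N)$ answers a Boolean query of mean $p$ to within $\max\{1/N,\sqrt{p(1-p)/N}\}$. We use the following theorem of~\cite{FGRVX}. Suppose that every subfamily containing at least a $1/Q$ fraction of the alternatives has average absolute pairwise correlation at most $\bar\gamma$. Then distinguishing the alternatives from $\mathcal D_0$ with success probability $2/3$ takes $\Omega(Q)$ queries to $\mathrm{VSTAT}(1/(3\bar\gamma))$.

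\subsection{SQ threshold}

\begin{theorem}[SQ threshold]\label{thm:sq}
Fix $\varepsilon,\delta>0$. Let $k\le n^{1/2-\varepsilon}$, $kt\le n$, and $N^*=\min\{n^2/k^2,\ n^3/(t^2k^4)\}$. Distinguishing an unknown $\mathsf D_A$ from $\mathcal D_0$ takes $n^{\Omega(\log n)}$ queries to $\mathrm{VSTAT}(n^{-\delta}N^*)$. On the other hand, $n+1$ queries to $\mathrm{VSTAT}(O(N^*))$ suffice.
\end{theorem}

\begin{proof}
Fix $A$ and let $B$ be uniform. Put $M=\max_{i,j}|A_i\cap B_j|$ and $Y=\sum_{i,j}|A_i\cap B_j|\le n$. Then $0\le H\le Y2^M$. Let $l=\lfloor(\delta/2)\log_2n\rfloor$ and $y=\lceil6(kt)^2/n+\log_2^2n\rceil$. Union bounds give
\[
\Prb[M\ge i]\le t^2(k^2/n)^i\le n^{2-2\varepsilon i},\qquad
\Prb[Y\ge y]\le\frac{((kt)^2/n)^y}{y!}\le2^{-y}.
\]
It follows that, for some $Q=n^{\Omega(\log n)}$,
\[
\E\bigl[H\,\one\{M>l\text{ or }Y\ge y\}\bigr]\le\sum_{i>l}2^in^{3-2\varepsilon i}+n2^{l-y}\le 1/Q .
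\]
So for every $A$, the average of $H(A,B)$ over any $1/Q$ fraction of the tuples $B$ is at most $y2^l+1$. We may take $\bar\gamma=(k^2/n^2)(y2^l+1)=o(n^\delta/N^*)$, which proves the lower bound.

For the upper bound, query every coordinate and the majority of all coordinates. A planted coordinate has its mean shifted by $k/(2n)$. The majority has its mean shifted by $(kt/n)\cdot\Omega(k/\sqrt n)$. The larger of the two shifts is $\Omega(1/\sqrt{N^*})$.
\end{proof}

\appendix
\section{Technical Lemmas for Section~\ref{sec:main}}

\subsection{Truncation proofs}\label{app:trunc}

The first proof follows the plan of~\cite{NR}: remove the low-degree part, resample vertices, and round by hypercontractivity. We take the second moment of the resampled function. This yields an absolute-value bound for a clique of fixed size.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Suppose the bound fails for infinitely many $m$, and consider only these $m$. Put
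\[
h=g^{>D},\qquad \eta=m^{-c-1},\qquad \ell=\lceil m^{\alpha/2}\rceil,\qquad K=k\ell\le m^{1/2-\alpha/3}.
\]
There are $O(m^D)$ sets $T$ with $v(T)\le D$, and each $\hat g(T)$ is a dyadic rational with $O(m^2)$ bits. So $h$ has a polynomial-size circuit and $|h|\le m^{D+1}$. Also $\sum_T\hat h(T)^2\le1$.

Let $U\subseteq[m]$ contain each vertex independently with probability $1/\ell$, and let $\pi$ be a uniform permutation. Let $G_U$ agree with $G$ on the pairs inside $U$ and be $0$ elsewhere. Define
\[
\Theta(G):=\E_{\pi,U}\bigl[h(\pi G_U)^2\bigr].
\]
We have $h(\pi G_U)^2=\E[h(G_1)h(G_2)]$, where $G_1,G_2$ fill the zeros of $\pi G_U$ with independent fair signs. By sampling, a polynomial-size randomized circuit estimates $\Theta(G)$ to within $\eta^2/100$ with probability $1-o(1)$. Let it accept when the estimate is at least $\eta^2/32$.

\emph{Null case.} For $G\sim G(m,1/2)$,
\[
\E\,\Theta=\sum_T\hat h(T)^2\ell^{-v(T)}\le\ell^{-D}=o(\eta^2).
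\]
So the circuit accepts with probability $o(1)$.

\emph{Planted case.} Fix the planted $K$-clique $C^*$. Let $\tau(C)$ be the sign of $h(\one_C)$ if $|C|=k$, and let $\tau(C)=0$ otherwise. Define
\[
\psi_{\pi,U}(G):=\tau\bigl(\pi(U\cap C^*)\bigr)\,h(\pi G_U),\qquad \Psi:=\E_{\pi,U}\,\psi_{\pi,U}.
\]
These are functions of the fair signs on the pairs not inside $C^*$, and $\Theta\ge\Psi^2$. By multilinearity, $\E_G\,h(\pi G_U)=h(\one_{\pi(U\cap C^*)})$. The binomial variable $|U\cap C^*|$ has mode $k$, so it equals $k$ with probability at least $1/(K+1)\ge1/m$. On that event, $\pi(U\cap C^*)$ is a uniform $k$-set. Hence $\E_G\Psi\ge\eta$.

The function $\psi_{\pi,U}$ depends only on pairs inside $U$, so its coefficient at $T$ vanishes unless $V(T)\subseteq U$. By Cauchy--Schwarz, $\hat\Psi(T)^2\le\ell^{-v(T)}\,\E_{\pi,U}\hat\psi_{\pi,U}(T)^2$. For a large constant $D'$ it follows that
\[
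\E_G\bigl[(\Psi^{>D'})^2\bigr]\le\ell^{-D'}m^{2D+2}=o(\eta^2).
\]
The polynomial $P=\Psi^{\le D'}$ has degree at most $q=\binom{D'}2$, and $\E P^2\ge(\E P)^2\ge\eta^2$. Bonami's lemma~\cite[Chapter~9]{OD} states that $\E P^4\le9^q(\E P^2)^2$. The Paley--Zygmund inequality then gives $\Prb[|P|\ge\eta/2]\ge\frac9{16}9^{-q}$. Thus $|\Psi|\ge\eta/4$, and so $\Theta\ge\eta^2/16$, with probability bounded away from $0$. The circuit has constant advantage for infinitely many $m$, contrary to Conjecture~\ref{conj:pc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
By convexity we may assume that $g$ is a single circuit, and we may assume that $\bY$ is nonempty. Let the types have sizes $k_1,\dots,k_{r'}$, where $r'\le r$, and let $k=\sum_ik_i$. Independently give each vertex of $[m]$ the type $i$ with probability $k_i/k$, and then a label drawn from the law of that type. Set $\bar\omega_{uv}=W(x_u,x_v)$ if the types of $u$ and $v$ belong to the same plant, with kernel $W$, and set $\bar\omega_{uv}=0$ otherwise. Let $\omega$ be a vector of independent signs with means $\bar\omega$.

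Write $\circ$ for the entrywise product. For each $\omega$, apply Lemma~\ref{lem:one} to the circuit $G\mapsto g(\omega\circ G)$ with $c+r$ in place of $c$. This gives $\E_C|g^{>D}(\omega\circ\one_C)|\le m^{-c-r}$. By multilinearity and Jensen's inequality,
\[
\E\,|g^{>D}(\bar\omega\circ\one_C)|\le m^{-c-r}.
\]
Consider the event that $C$ contains exactly $k_i$ vertices of type $i$ for every $i$. It is the most likely outcome of a multinomial distribution, so its probability is at least $(k+1)^{-r}\ge m^{-r}$. Conditioned on this event, $\bar\omega\circ\one_C$ has the law of $\pi\xi$.
\end{proof}

\subsection{Logarithms and Gaussian limits}\label{app:counts}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
Write $y=y(X)$. Then
\[
e^y=\sum_{l\ge0}\frac1{l!}\sum_{T_1,\dots,T_l}\ \prod_{i=1}^l\mu(T_i)[T_i],
\]
where the $T_i$ are nonempty connected sets of pairs inside $X$. Since $\mu$ is multiplicative over vertex-disjoint unions, the vertex-disjoint tuples contribute exactly $\langle X\rangle$. There are $O(k^{v-1})$ other tuples of total degree $v$. So $\|\langle X\rangle-e^y\|_k=O(1/k)$, while both elements have $\|\cdot\|_k=O(1)$.

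As $\log$ is a fixed polynomial and the norm is submultiplicative, $\|\log\langle X\rangle-y\|_k=O(1/k)$. A product of two nonempty graphs is disconnected, so $\log\langle X\rangle$ and $y$ agree on connected graphs. Their difference therefore has only terms of degree at least $4$. Its $\|\cdot\|_{\sqrt n}$-norm is $O(k^{-1}(k/\sqrt n)^4)=O(k^3/n^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
For $G_0\sim G(n,1/2)$, the variables $S_F(G_0)/\sqrt{N_F}$ have variance $1$. For distinct connected $F$ they converge jointly to independent standard normals. This is Janson's theorem; see~\cite[Section~6.4]{JLR}. Obtain $G$ from $G_0$ by overwriting the pairs inside the plants. It suffices to show that $S_F(G)-S_F(G_0)$ has variance $o(n^v)$, where $v=v(F)$.

Only the family $\mathcal T$ of copies that have a pair inside a plant contributes to this difference. The sum $\sum_{T\in\mathcal T}\chi_T(G_0)$ has variance $|\mathcal T|=O(n^{v-1}\kappa)$.

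For the sum $\sum_{T\in\mathcal T}\chi_T(G)$, suppose that $\Cov(\chi_T,\chi_{T'})\ne0$. Then $T$ and $T'$ contain the same pairs joining different cells. If there are such pairs, connectivity shows that $T$ and $T'$ meet the same $q<v$ cells and share a vertex in each. If there are none, each copy lies inside one plant and the two must share a vertex. This is the same conclusion with $q=1$. The number of such pairs $(T,T')$ is at most
\[
\sum_{q<v}O\bigl(n^q\kappa^{2(v-q)}\bigr)=O(\rho^2n^v),
\]
and each covariance is at most $1$ in absolute value.
\end{proof}

\end{document}
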